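\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{On the identifiability of Dirichlet mixture models\\ with separated atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixtures of Dirichlet distributions on $J$ categories are known to be
identifiable with fewer than $J$ atoms, and to lose identifiability with $J$
atoms at mutual Euclidean distance $\sqrt2$. We ask how far this threshold
moves when the atoms of each mixture are kept apart. We first construct
non-identifiable mixtures with arbitrarily large separation. We then prove that
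any separation $\sigma>\sqrt2$ raises the threshold to at least a constant
multiple of $(5/4)^J$, and that it is at most $13^J$ for $\sigma\le2$. If a
mixture may instead contain up to $\lceil\rho J\rceil$ of the $J$ unit shifts
of each point, for a fixed $\rho\in(0,1]$, the threshold has exact order
$J^{\lceil1/\rho\rceil}$. For fixed $J$ and $\sigma\to\infty$, it lies between
$\sigma^{J-o(1)}$ and $O(\sigma^{J(J-1)})$, and has exact order $\sigma^2$ for
beta mixtures. We also show that the exponential gain in $J$ fails for
generalized Dirichlet and Beta-Liouville mixtures.
\end{abstract}

\section{Introduction}\label{sec:intro}

Finite Dirichlet mixtures are a standard model for clustering compositional
data. Their components can be read as subpopulations only if the mixture
density determines the mixing measure, that is, only if the model is
identifiable in the sense of \citet{Teicher}. On $J$ categories,
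\citet[Thms.~2 and~19]{NG} proved that this holds for mixtures with fewer than
$J$ atoms and fails with $J$ atoms. Their positive result has since been
invoked for microbiome models by \citet{vH}, and \citet{Le} treat the identity
behind the negative result as one of a family of obstructions for infinite
mixtures.

The counterexample with $J$ atoms is very special: its atoms are all the unit
shifts of a single point. One may therefore hope to identify many more
components by keeping the atoms apart. This paper gives lower bounds and
examples that show how much can be gained.

Let $J\ge2$, and let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$. We
write $x^a=\prod_jx_j^{a_j}$ and $\alpha_+=\sum_j\alpha_j$, and we use
$|\cdot|$ for the Euclidean norm of a vector and the cardinality of a set. On
the open simplex
$\Delta_{J-1}^\circ=\{x\in\mathbb R_{>0}^J:\sum_jx_j=1\}$, the Dirichlet
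density with parameter $\alpha\in\mathbb R_{>0}^J$ is
\[
f_\alpha(x)=\frac{\Gamma(\alpha_+)}{\prod_j\Gamma(\alpha_j)}\,x^{\alpha-\mathbf1}.
\]
A mixing measure is a finitely supported probability measure $G$ on
$\mathbb R_{>0}^J$, and its mixture density is
$m_G=\int f_\alpha\,dG(\alpha)$. The counterexample mentioned above is the
shift identity
\begin{equation}\label{eq:shift}
f_\alpha=\sum_{j=1}^J\frac{\alpha_j}{\alpha_+}f_{\alpha+e_j}.
\end{equation}
We consider three classes of mixing measures.
\begin{itemize}
\item For $\sigma>0$, the class $\mathcal S_\sigma$ consists of the measures
whose distinct atoms are at Euclidean distance at least $\sigma$.
\item For an integer $1\le r\le J$, the class $\mathcal C_r$ consists of the
measures such that, for every $\beta\in\mathbb R^J$, at most $r$ of the points
$\beta+e_1,\dots,\beta+e_J$ are atoms.
\item For $q\in\mathbb N$, the class $\mathcal G_q$ consists of the measures
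supported on the grid $\alpha^0+q\mathbb N_0^J$, where
$\alpha^0\in\mathbb R_{>0}^J$ is fixed.
\end{itemize}
The first two classes constrain each measure separately, so atoms of two
competing measures may be arbitrarily close. No bounds are placed on the
weights or on the size of the parameters.

\begin{defn}
The \emph{threshold} $K_J(\mathcal M)$ of a class $\mathcal M$ of mixing
measures is the least $K$ for which there are distinct $G,G'\in\mathcal M$,
each with at most $K$ atoms, such that $m_G=m_{G'}$. Thus mixtures from
$\mathcal M$ with at most $K$ atoms are identifiable exactly when
$K<K_J(\mathcal M)$.
\end{defn}

In this notation, the results of \citet{NG} give $K_J(\mathcal C_J)=J$, and
$K_J(\mathcal S_\sigma)=J$ for $\sigma\le\sqrt2$. Our main result is that the
threshold jumps from linear to exponential as $\sigma$ passes $\sqrt2$. There
is an absolute constant $c>0$ such that
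\[
c\,(5/4)^J\le K_J(\mathcal S_\sigma)\le13^J\quad(\sqrt2<\sigma\le2),
\qquad c\,(5/4)^J\le K_J(\mathcal C_1)\le4^J,
\]
and the lower bound holds for all $\sigma>\sqrt2$
(Corollary~\ref{cor:exp}). With $100$ categories, for example, such a
separation raises the number of identifiable components from $99$ to more than
$3\times10^9$.

We next describe what happens when \eqref{eq:shift} is only partly excluded.
For each fixed $\rho\in(0,1]$,
\[
K_J(\mathcal C_{\lceil\rho J\rceil})\asymp J^{\lceil1/\rho\rceil}
\qquad(J\to\infty),
\]
where $\asymp$ means that the ratio stays between two positive constants, here
depending on $\rho$ (Theorem~\ref{thm:poly}). The linear threshold is thus the
first step of an infinite staircase, whose exponent changes at
$\rho=1,1/2,1/3,\dots$.

Finally, no amount of separation gives identifiability for all numbers of
atoms. For fixed $J$,
\[
\sigma^{J-o(1)}\le K_J(\mathcal S_\sigma)=O\bigl(\sigma^{J(J-1)}\bigr)
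\qquad(\sigma\to\infty),
\]
and $K_2(\mathcal S_\sigma)\asymp\sigma^2$ (Theorem~\ref{thm:wide} and
Proposition~\ref{prop:beta}). For $J\ge3$ these two exponents differ. On grids
we show that the exponent is quadratic in $J$:
$\log K_J(\mathcal G_q)\asymp J^2\log q$ as $J\to\infty$, uniformly in $q\ge2$
(Theorem~\ref{thm:grid}).

All of these are statements about the number of terms in a multiple of
$x_1+\dots+x_J-1$ with restricted support. Without restrictions, the least
number of terms is $J+1$; see \citet[Prop.~2.1]{DL} and
\citet[Prop.~6.14]{FSTW} for more general results. Such polynomials have long
been studied in CR geometry. Our examples are the group-invariant polynomials
of \citet{DLi}, for which see also \citet{DGL}, and our exact order for $J=2$
is deduced from a degree estimate of \citet{LP}. We know of no earlier
exponential or $J^{\lceil1/\rho\rceil}$ lower bound under restrictions of the
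kind used here.

The lower bounds in high dimensions compare two estimates of the number of
variables that occur in a monomial. A polynomial with few terms can be
restricted so that each monomial involves few variables. This device comes from
the size--degree trade-offs of \citet{CEI} and \citet{IPS} in proof complexity.
On the other hand, we show that a multiple of $x_1+\dots+x_n$ with this
property must have many neighboring terms of equal sign. That step uses
commutation relations between raising and lowering operators, as in
\citet[Ch.~4]{Stanley}. To obtain the exact polynomial order, we also bound an
operator norm by ordering the support, in the spirit of \citet{Hayes}. For
large $\sigma$ we combine the dominant-term regions of amoeba theory
\citep{Purbhoo} with test functions that isolate one frequency, as in
\citet{Ingham}. The grid bound adapts an induction of \citet{DL}.

Section~\ref{sec:nonid} translates the problem into polynomials and gives the
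examples. Section~\ref{sec:high} proves the exponential and polynomial lower
bounds, and Section~\ref{sec:wide} treats wide separation and grids.
Section~\ref{sec:impl} discusses related models.

\section{Non-identifiability under separation}\label{sec:nonid}

For a real polynomial $P=\sum_aP_ax^a$, put
\[
A_+(P)=\{a:P_a>0\},\qquad A_-(P)=\{a:P_a<0\},\qquad A(P)=A_+(P)\cup A_-(P).
\]
We call $P$ a \emph{relation} if it is nonzero and vanishes on
$\Delta_{J-1}^\circ$. Equivalently, $P$ is a nonzero multiple of
$x_1+\dots+x_J-1$.

\begin{lem}\label{lem:dict}
\begin{enumerate}
\item[(a)] If $P$ is a relation and $\alpha\in\mathbb R_{>0}^J$, then there are
mixing measures $G\ne G'$ with supports $\alpha+A_+(P)$ and $\alpha+A_-(P)$
such that $m_G=m_{G'}$.
\item[(b)] If $G\ne G'$ and $m_G=m_{G'}$, then there are a relation $P$ and a
vector $\alpha$ such that $\alpha+A_+(P)$ consists of atoms of $G$ and
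$\alpha+A_-(P)$ consists of atoms of $G'$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), write $0=x^{\alpha-\mathbf1}P(x)=\sum_ac_af_{\alpha+a}(x)$, where
$c_a$ has the sign of $P_a$. Integration gives $\sum_ac_a=0$. The positive and
negative parts of $\sum_ac_a\delta_{\alpha+a}$ thus have the same nonzero mass,
and we normalize them.

For (b), we use \citet[Lem.~16]{NG}: a finite linear identity among Dirichlet
kernels remains true when restricted to the parameters in one congruence class
modulo $\mathbb Z^J$. Apply this to $m_G-m_{G'}=0$ and a class on which $G-G'$
is nonzero. The positive vectors in that class form a set
$\alpha+\mathbb N_0^J$ with $\alpha\in(0,1]^J$. Dividing the restricted
identity by $x^{\alpha-\mathbf1}$ gives a relation $P$ in which $P_a$ has the
sign of $(G-G')(\{\alpha+a\})$.
\end{proof}

The next lemma is the invariant polynomial construction of \citet{DLi}, for a
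diagonal group.

\begin{lem}\label{lem:lattice}
For every sublattice $\Lambda\subseteq\mathbb Z^J$ of finite index $N$, there
is a relation $P$ of degree $N$ with $A(P)\subseteq\Lambda$.
\end{lem}

\begin{proof}
The group
$H=\{\zeta\in(\mathbb C\setminus\{0\})^J:\zeta^a=1\text{ for all }a\in\Lambda\}$
is the character group of $\mathbb Z^J/\Lambda$, and so has order $N$. Put
\[
P(x)=\prod_{\zeta\in H}(1-\zeta_1x_1-\dots-\zeta_Jx_J).
\]
The coefficients are real because $H$ is closed under conjugation, and the
factor with $\zeta=\mathbf1$ shows that $P$ is a relation. For $\zeta\in H$,
the substitution $x_j\mapsto\zeta_jx_j$ permutes the factors. Hence $P_a\ne0$
implies $\zeta^a=1$ for all $\zeta\in H$, that is, $a\in\Lambda$.
\end{proof}

\begin{thm}\label{thm:upper}
For $1\le r\le J$, $q\in\mathbb N$ and $0<\sigma\le q$,
\begin{gather*}
K_J(\mathcal C_r)\le\binom{J+\lceil J/r\rceil}{J},\qquad
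K_J(\mathcal S_2)\le\binom{5J}{J}\le13^J,\\
K_J(\mathcal S_\sigma)\le K_J(\mathcal G_q)\le\binom{q^{J-1}+J}{J}.
\end{gather*}
\end{thm}

\begin{proof}
A polynomial of degree $N$ in $J$ variables has at most $\binom{N+J}J$ terms.
We apply Lemmas~\ref{lem:lattice} and~\ref{lem:dict}(a) to three lattices.

Let $k=\lceil J/r\rceil$. The lattice $\{a:\sum_jja_j\equiv0\pmod k\}$ has
index $k$, and it contains $e_i-e_j$ only if $i\equiv j\pmod k$. Any translate
of it therefore contains at most $\lceil J/k\rceil\le r$ of the points
$\beta+e_j$.

The lattice $\{a:\sum_j(2j-1)a_j\equiv0\pmod{4J}\}$ has index $4J$. A nonzero
integer vector $a$ with $|a|<2$ has one, two or three nonzero entries, all
equal to $\pm1$. With one or three, $\sum_j(2j-1)a_j$ is odd. With two, this
sum is nonzero and less than $4J$ in absolute value. Hence distinct lattice
points are at distance at least $2$. Also
$\binom{5J}J\le(5^5/4^4)^J\le13^J$.

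The lattice $q\mathbb Z^J$ has index $q^J$, and the resulting relation is a
polynomial of degree $q^{J-1}$ in $x_1^q,\dots,x_J^q$. Finally,
$\mathcal G_q\subseteq\mathcal S_\sigma$.
\end{proof}

\section{Identifiability in high dimensions}\label{sec:high}

When working with $n$ variables, we write $L=x_1+\dots+x_n$. The \emph{width}
$w(a)$ of $a\in\mathbb N_0^n$ is its number of nonzero coordinates, and the
width of a polynomial $F$ is the largest width in $A(F)$. For a set $I$ of
indices, put $\partial_I=\prod_{j\in I}\partial_j$. Then $F$ has width less
than $w$ if and only if $\partial_IF=0$ whenever $|I|=w$.

We begin with three lemmas. The first shows that a relation with few terms
contains a multiple of $L$ of small width.

\begin{lem}\label{lem:restrict}
Let $P$ be a relation with at most $T$ terms, and let $2\le n\le J$. There is a
nonzero homogeneous polynomial $F$ in $n$ of the variables, divisible by their
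sum, such that a single translation maps $A_+(F)$ into $A_+(P)$ and $A_-(F)$
into $A_-(P)$, and whose width $v$ satisfies
\begin{equation}\label{eq:size}
T\ge\binom Jv\Big/\binom nv\ge(J/n)^v.
\end{equation}
In particular, $v\le J\log T/(J-n)$ if $n<J$.
\end{lem}

\begin{proof}
The ratio $\binom Jv/\binom nv=\prod_{i=0}^{v-1}(J-i)/(n-i)$ is nondecreasing
in $v\in\{0,\dots,n\}$ and is at least $(J/n)^v$. Let $v_0$ be the largest $v$
for which it is at most $T$. Call a term \emph{wide} if its width is at least
$w=v_0+1$. It suffices to find $F$ with no wide terms.

For $s=J,J-1,\dots,n$ we construct a nonzero homogeneous polynomial $F^{(s)}$
in $s$ variables, divisible by their sum and by none of the variables. The
homogeneous part of $P$ of top degree is divisible by $x_1+\dots+x_J$. Dividing
it by its largest monomial factor gives $F^{(J)}$. Given $F^{(s)}$ with $s>n$,
choose a variable that occurs in the greatest number of wide terms, set it
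equal to zero, and again divide by the largest monomial factor. The result
$F^{(s-1)}$ is nonzero, since the chosen variable does not divide $F^{(s)}$. It
is divisible by the sum of the remaining variables, since a sum of two or more
variables is coprime to every monomial.

Each step deletes some terms and translates the remaining exponents, without
changing coefficients or increasing widths. If $w>n$, then $F=F^{(n)}$ has no
wide terms. Otherwise, by averaging, the chosen variable occurs in a fraction
at least $w/s$ of the wide terms of $F^{(s)}$. The number of wide terms of
$F^{(n)}$ is therefore at most
\[
T\prod_{s=n+1}^J\Bigl(1-\frac ws\Bigr)=T\binom nw\Big/\binom Jw<1.
\]
The last assertion follows from $\log(J/n)\ge(J-n)/J$.
\end{proof}

The second lemma passes the bound on the width to the quotient by $L$. It needs
no assumption on the degree.

\begin{lem}\label{lem:quotient}
Let $w\ge1$ and $n\ge2w+1$, and let $Q$ be a homogeneous real polynomial in $n$
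variables. If $LQ$ has width at most $w$, then $Q$ has width at most $w-1$.
\end{lem}

\begin{proof}
We use induction on the degree, the claim being clear if $Q=0$ or $\deg Q<w$.
Let $d=\deg Q-w\ge0$. The polynomial
$L(\partial_i-\partial_j)Q=(\partial_i-\partial_j)(LQ)$ has width at most $w$.
By induction, $(\partial_i-\partial_j)\partial_IQ=0$ for all $i,j$ and all $I$
with $|I|=w$. Hence $\partial_IQ=c_IL^d$ for real constants $c_I$.

If $|U|=w+1$ and $i\in U$, the product rule gives
\[
0=\partial_U(LQ)=L\,\partial_i\partial_{U\setminus\{i\}}Q
+\sum_{j\in U}\partial_{U\setminus\{j\}}Q
=\Bigl(d\,c_{U\setminus\{i\}}+\sum_{j\in U}c_{U\setminus\{j\}}\Bigr)L^d.
\]
Summing over $i\in U$ shows that $\sum_{j\in U}c_{U\setminus\{j\}}=0$. Now
\[
\sum_{|U|=w+1}\Bigl(\sum_{j\in U}c_{U\setminus\{j\}}\Bigr)^2
=\sum_{|V|=w-1}\Bigl(\sum_{j\notin V}c_{V\cup\{j\}}\Bigr)^2
+(n-2w)\sum_{|I|=w}c_I^2.
\]
Indeed, on both sides $c_I^2$ has coefficient $n-w$, and the cross terms are
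the products $2c_Ic_{I'}$ over unordered pairs with $|I\cap I'|=w-1$. The left
side is zero and $n>2w$, so every $c_I$ vanishes.
\end{proof}

Give the real polynomials in $n$ variables the inner product in which the
monomials are orthonormal, with norm $\|\cdot\|$. The adjoint $D$ of
multiplication by $L$ is given by
\[
Dx^a=\sum_{j:\,a_j>0}x^{a-e_j},\qquad\text{that is,}\qquad
(DF)_b=\sum_{j=1}^nF_{b+e_j}\quad(b\in\mathbb N_0^n).
\]
Thus $D$ adds up the coefficients over the unit shifts of a point. The third
lemma shows that these sums are large for multiples of $L$ of small width.

\begin{lem}\label{lem:spectral}
Let $w\ge1$ and $n\ge2w+1$. Every homogeneous real multiple $F$ of $L$ of width
at most $w$ satisfies
\[
\|DF\|^2\ge(n-w+1)\|F\|^2.
\]
\end{lem}

\begin{proof}
We may assume that $F=LQ\ne0$. The terms $x^{b+e_i-e_j}$ with $i\ne j$ and
$b_j>0$ occur once in each of $DLx^b$ and $LDx^b$. The remaining terms are
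$nx^b$ and $w(b)x^b$, respectively. Hence $(DL-LD)x^b=(n-w(b))x^b$, and
Lemma~\ref{lem:quotient} gives
\[
\|F\|^2=\langle DLQ,Q\rangle=\|DQ\|^2+\sum_b(n-w(b))Q_b^2\ge(n-w+1)\|Q\|^2.
\]
Therefore
$\|F\|^2=\langle DF,Q\rangle\le\|DF\|\,\|F\|/\sqrt{n-w+1}$.
\end{proof}

In the other direction we use an elementary inequality. If $r_+$ of the real
numbers $z_j$ are positive and $r_-$ are negative, then the Cauchy--Schwarz
inequality, applied to each sign separately, gives
\begin{equation}\label{eq:cs}
\Bigl(\sum_jz_j\Bigr)^2\le r_+\sum_{z_j>0}z_j^2+r_-\sum_{z_j<0}z_j^2.
\end{equation}
This is why no separation is needed between atoms of different measures.

\subsection{The class $\mathcal C_1$}

\begin{thm}\label{thm:exp}
For every integer $w$ with $2\le w\le(J+1)/2$,
\[
K_J(\mathcal C_1)\ge\binom Jw\Big/\binom{2w}w.
\]
\end{thm}

\begin{proof}
Let $K=K_J(\mathcal C_1)$. Lemma~\ref{lem:dict}(b), applied to a pair of
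measures attaining this threshold, gives a relation with at most $2K$ terms.
Apply Lemma~\ref{lem:restrict} with $n=2w-1$ to obtain $F$, of width $v$. For
each $b$, at most one of the coefficients $F_{b+e_j}$ is positive and at most
one is negative. By \eqref{eq:cs},
\[
\|DF\|^2\le\sum_b\sum_jF_{b+e_j}^2=\sum_aw(a)F_a^2\le v\|F\|^2.
\]
If $v\le w-1$, then Lemma~\ref{lem:spectral}, with $w-1$ in place of $w$, gives
$\|DF\|^2\ge(w+1)\|F\|^2$, a contradiction. So $v\ge w$, and \eqref{eq:size}
yields
\[
2K\ge\binom Jw\Big/\binom{2w-1}w=2\binom Jw\Big/\binom{2w}w.\qedhere
\]
\end{proof}

For $J=100$ and $w=20$ this bound exceeds $3.8\times10^9$. In general, the
choice $w\approx J/5$ gives the main result.

\begin{cor}\label{cor:exp}
There is an absolute constant $c>0$ such that, for all $J\ge2$,
\[
c\,(5/4)^J\le K_J(\mathcal C_1)\le4^J.
\]
Moreover, $K_J(\mathcal S_\sigma)\ge c\,(5/4)^J$ for $\sigma>\sqrt2$, and
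$K_J(\mathcal S_\sigma)\le13^J$ for $\sigma\le2$.
\end{cor}

\begin{proof}
For $J\ge10$ take $w=\lfloor J/5\rfloor$. Then
\[
\frac{\binom Jw}{\binom{2w}w}=\Bigl(\frac54\Bigr)^J\cdot
\frac{4^w}{\binom{2w}w}\cdot
\binom Jw\Bigl(\frac15\Bigr)^w\Bigl(\frac45\Bigr)^{J-w}.
\]
By Stirling's formula, the middle factor has order $\sqrt J$ and the binomial
probability has order $1/\sqrt J$. The cases $J<10$ are absorbed into $c$.
Since $|e_i-e_j|=\sqrt2$ for $i\ne j$, we have
$\mathcal S_\sigma\subseteq\mathcal C_1$ for $\sigma>\sqrt2$. The upper bounds
follow from Theorem~\ref{thm:upper}.
\end{proof}

The same argument shows that every failure of identifiability with $e^{o(J)}$
atoms shares a feature of \eqref{eq:shift}: some atom has at least $(1-o(1))J$
neighbors at distance exactly $\sqrt2$ in its own mixture.

\begin{prop}\label{prop:neighbors}
Let $G\ne G'$ be arbitrary mixing measures with at most $K$ atoms each and
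$m_G=m_{G'}$. Then one of them has an atom $\alpha$ such that at least
\[
J-1-\sqrt{8J\log(2K)}
\]
of the points $\alpha+e_i-e_j$, $i\ne j$, are atoms of the same measure.
\end{prop}

\begin{proof}
Let $d$ be the largest number of such neighbors of an atom. Put
$u=\lceil\sqrt{2J\log(2K)}\rceil$ and $n=J-u$. If $n<2$, the asserted bound is
not positive. Otherwise, Lemmas~\ref{lem:dict}(b) and~\ref{lem:restrict} give
$F$ of width $v\le J\log(2K)/u$. Sum \eqref{eq:cs}, with $z_j=F_{b+e_j}$, over
$b$. The coefficient of $F_a^2$ is the number of pairs $(i,j)$ such that
$a_j>0$ and $F_{a+e_i-e_j}$ has the sign of $F_a$. This number is at most
$v+d$. If $n\ge2v+1$, then Lemma~\ref{lem:spectral} gives $d\ge n-2v$, and
otherwise this inequality is trivial. Substituting the bounds on $u$ and $v$
completes the proof.
\end{proof}

\subsection{The class $\mathcal C_{\lceil\rho J\rceil}$}

When $r$ is proportional to $J$, the preceding argument forces only a bounded
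width. We supplement it with a lemma showing that a small set can be ordered so
that each point belongs to few large groups of later unit shifts.

\begin{lem}\label{lem:order}
Every set $A\subseteq\mathbb Z^n$ with at most $T$ elements has a linear order
with the following property. For $a\in A$ and $1\le j\le n$, let $d_j(a)$ be
the number of $i\ne j$ such that $a+e_i-e_j$ belongs to $A$ and comes after
$a$. Then, for $1\le u\le n$, the $u$th largest of the numbers $d_j(a)+1$ is at
most $(u!\,T)^{1/u}$.
\end{lem}

\begin{proof}
It suffices to find a suitable first element, since we may then remove it and
repeat. Let $\xi$ be uniform on $[0,1]^n$. Some $a\in A$ is the unique
minimizer of $\langle\xi,\cdot\rangle$ over $A$ with probability at least
$1/T$. Call this event $E$. On $E$ we have $\xi_j<\xi_i$ whenever $i\ne j$ and
$a+e_i-e_j\in A$.

Let $U$ be a set of $u$ indices, and suppose that for each $j\in U$ there is a
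set $N_j$ of $d$ indices $i\ne j$ with $a+e_i-e_j\in A$. Fix $j\in U$. If $E$
occurs and $\xi_j=\max_{i\in U}\xi_i$, then $N_j$ is disjoint from $U$, and $U$
carries the $u$ smallest coordinates of $\xi$ in $U\cup N_j$, with $\xi_j$ the
largest of them. This has probability at most $u^{-1}\binom{d+u}u^{-1}$.
Summing over $j\in U$ gives
\[
T\ge\binom{d+u}u\ge\frac{(d+1)^u}{u!}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:poly}
Fix $\rho\in(0,1]$, and put $k=\lceil1/\rho\rceil$ and
$\gamma=\bigl(1-\sqrt{(k-1)\rho}\,\bigr)^2>0$. As $J\to\infty$,
\[
\Bigl(\frac{\gamma^k}2-o(1)\Bigr)\frac{J^k}{k!}
\le K_J(\mathcal C_{\lceil\rho J\rceil})\le(1+o(1))\frac{J^k}{k!}.
\]
\end{thm}

\begin{proof}
Let $r=\lceil\rho J\rceil$. Since $\lceil J/r\rceil\le k$, the upper bound
follows from Theorem~\ref{thm:upper}. In particular,
$T=2K_J(\mathcal C_r)$ is $O(J^k)$.

Apply Lemmas~\ref{lem:dict}(b) and~\ref{lem:restrict} to a pair attaining the
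threshold, with $n=J-\lceil J/\log J\rceil$. We obtain $F$ with at most $T$
terms and width $v=O(\log^2J)$. For each $b$, at most $r$ of the coefficients
$F_{b+e_j}$ are positive and at most $r$ are negative. By
Lemma~\ref{lem:spectral},
\begin{equation}\label{eq:lower}
\|DF\|\ge(1-o(1))\sqrt J\,\|F\|.
\end{equation}

Order $A(F)$ as in Lemma~\ref{lem:order}. For each $a\in A(F)$, rank the
indices $j$ with $a_j>0$ by decreasing $d_j(a)$, breaking ties arbitrarily. Say
that the pair $(a,j)$ has type $1$, $2$ or $3$ according as the rank of $j$ is
less than, equal to or greater than $k$. Then $DF=H_1+H_2+H_3$, where $(H_t)_b$
is the sum of $F_{b+e_j}$ over those $j$ for which $(b+e_j,j)$ has type $t$.

Each $a$ occurs in at most $k-1$ pairs of type $1$, so \eqref{eq:cs} gives
\[
\|H_1\|^2\le r(k-1)\|F\|^2.
\]
For the other two types, fix $b$ and consider the points of $A(F)$ of the form
$b+e_j$. The number $d_j(b+e_j)$ counts those of them that come after $b+e_j$.
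The numbers $d_j(b+e_j)+1$ are therefore distinct positive integers. By
Lemma~\ref{lem:order}, $(H_2)_b$ has at most $(k!\,T)^{1/k}$ summands, and
$(H_3)_b$ has at most $((k+1)!\,T)^{1/(k+1)}$. Each $a$ occurs in at most one
pair of type $2$ and at most $v$ pairs of type $3$. The Cauchy--Schwarz
inequality now gives
\[
\|H_2\|^2\le(k!\,T)^{1/k}\|F\|^2,\qquad
\|H_3\|^2\le v\,((k+1)!\,T)^{1/(k+1)}\|F\|^2=o(J)\|F\|^2.
\]
Combining the three bounds with \eqref{eq:lower} and the triangle inequality,
we find that
\[
(k!\,T)^{1/(2k)}\ge\bigl(1-\sqrt{(k-1)\rho}-o(1)\bigr)\sqrt J.
\]
Since $(k-1)\rho<1$, this is the required lower bound.
\end{proof}

\section{Identifiability under wide separation}\label{sec:wide}

\subsection{The class $\mathcal S_\sigma$}

We now fix $J$ and let $\sigma$ grow. The idea is that each term of a widely
separated relation can be the largest term only on a small region, so that
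there must be many terms. Below, $\mathrm i=\sqrt{-1}$, and
$\langle b,x\rangle=\sum_jb_jx_j$ also for complex vectors.

\begin{lem}\label{lem:points}
There are a closed ball $B\subset\mathbb R^J$ centered at $0$ and a constant
$c>0$, depending only on $J$, with the following property. For every $t\in B$
and every unit vector $v\in\mathbb R^J$, there is $x\in\mathbb C^J$ such that
$\sum_jx_j=1$, $|x_j|=e^{t_j}$ for all $j$, and
\begin{equation}\label{eq:transverse}
|\langle v,x\rangle|\ge c,\qquad
|b-\lambda x|\ge c|b|\quad(b\in\mathbb R^J,\ \lambda\in\mathbb C).
\end{equation}
\end{lem}

\begin{proof}
Let $X$ be the set of vectors obtained by permuting the coordinates of
$(-e^{2\pi\mathrm ij/(J+1)})_{j=1}^J$. These coordinates sum to $1$ and are not
all equal, so $X$ spans $\mathbb C^J$. Each $x\in X$ has two coordinates with a
nonreal ratio, and so is not a complex multiple of a real vector. By
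compactness of the unit sphere, there is $c>0$ such that for every $v$ some
$x\in X$ satisfies \eqref{eq:transverse} with $2c$ in place of $c$.

The nonreal ratio also shows that, for $x\in X$, the map
$\theta\mapsto\sum_jx_je^{\mathrm i\theta_j}$ from $\mathbb R^J$ to $\mathbb C$
has surjective derivative at $0$. The implicit function theorem gives a
continuous function $\theta(t)$ near $0$ with $\theta(0)=0$ and
$\sum_jx_je^{t_j+\mathrm i\theta_j(t)}=1$. By continuity, the points
$(x_je^{t_j+\mathrm i\theta_j(t)})_j$, $x\in X$, have the required property on
a small ball.
\end{proof}

\begin{thm}\label{thm:wide}
For fixed $J\ge2$, as $\sigma\to\infty$,
\[
\sigma^{J-o(1)}\le K_J(\mathcal S_\sigma)\le(1+o(1))\frac{\sigma^{J(J-1)}}{J!}.
\]
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $q=\lceil\sigma\rceil$. For the
lower bound, fix $\kappa\in(0,1/2)$ and put $\varepsilon=\sigma^{-1+\kappa}$
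and $\eta=\sigma^{-1+2\kappa}$. Lemma~\ref{lem:dict}(b) gives a relation $P$
with $T\le2K_J(\mathcal S_\sigma)$ terms, in which distinct exponents with
coefficients of the same sign are at distance at least $\sigma$. We may assume
that $T\le\sigma^J$. The compact convex sets
\[
R_a=\bigl\{t\in B:|P_a|e^{\langle a,t\rangle}\ge|P_{a'}|e^{\langle a',t\rangle}
\text{ for all }a'\bigr\},\qquad a\in A(P),
\]
cover $B$. We show that for large $\sigma$ each has diameter less than $2\eta$.
A comparison of volumes then shows that $T$ is at least a constant multiple of
$\sigma^{J(1-2\kappa)}$, which suffices since $\kappa$ is arbitrary.

Suppose instead that $t\pm\eta v\in R_a$ for some unit vector $v$, and take $x$
from Lemma~\ref{lem:points}. By the holomorphic implicit function theorem,
there is a function $g$ near $0\in\mathbb C^J$ with
\[
\sum_jx_je^{\mathrm iy_j+v_jg(y)}=1,\qquad g(0)=0,\qquad
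\nabla g(0)=-\mathrm ix/\langle v,x\rangle.
\]
The pairs $(x,v)$ range over a compact set on which
$|\langle v,x\rangle|\ge c$. Hence $g$ is defined on a ball of fixed radius, on
which each of its derivatives is bounded uniformly in $(x,v)$. The polynomial
$P$ vanishes at $(x_je^{\mathrm iy_j+v_jg(y)})_j$. Dividing by its term with
exponent $a$, we obtain
\begin{equation}\label{eq:local}
\sum_{b\in A(P)-a}\gamma_be^{\psi_b(y)}=0,\qquad
\psi_b(y)=\mathrm i\langle b,y\rangle+\langle b,v\rangle g(y),
\end{equation}
where $\gamma_b=P_{a+b}x^b/P_a$. The term with $b=0$ equals $1$, and
$t\pm\eta v\in R_a$ gives $|\gamma_b|\le e^{-\eta|\langle b,v\rangle|}$.

An open ball of radius $\sigma/2$ contains at most one exponent of each sign.
So there is at most one index $b_*\ne0$ in \eqref{eq:local} with
$|b_*|<\sigma/2$. We choose a test function that removes its term. Fix a smooth
function $\phi$ on $\mathbb R^J$, supported in the unit ball and with integral
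$1$. If there is no $b_*$, let $\chi=\phi$. Otherwise \eqref{eq:transverse}
gives $|\nabla\psi_{b_*}(0)|\ge c|b_*|$. Choose $l$ with
$|\partial_l\psi_{b_*}(0)|\ge c|b_*|/\sqrt J$, and let
\[
\chi(u)=\varepsilon^{-1}\partial_l\phi(u)
+\phi(u)\,(\partial_l\psi_{b_*})(\varepsilon u).
\]
Then $\chi(u)e^{\psi_{b_*}(\varepsilon u)}$ is the $l$th partial derivative of
$\varepsilon^{-1}\phi(u)e^{\psi_{b_*}(\varepsilon u)}$, so its integral is
zero. Also $\int\chi=\partial_l\psi_{b_*}(0)+O(\varepsilon|b_*|)$, and
$|b_*|\ge1$. In both cases $|\int\chi|$ is bounded away from zero for large
$\sigma$, while $\chi$ and each of its derivatives are $O(\sigma)$.

Put $y=\varepsilon u$ in \eqref{eq:local} and integrate against $\chi(u)$.
Consider an index with $|b|\ge\sigma/2$. For $|u|\le1$ we have
$g(\varepsilon u)=O(\varepsilon)$, and hence $|g(\varepsilon u)|\le\eta/2$ for
large $\sigma$. If $|\langle b,v\rangle|>1/\varepsilon$, the contribution of
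$b$ is therefore
\[
O\bigl(\sigma e^{-\eta/(2\varepsilon)}\bigr)
=O\bigl(\sigma e^{-\sigma^\kappa/2}\bigr).
\]
If $|\langle b,v\rangle|\le1/\varepsilon$, the function
$u\mapsto e^{\langle b,v\rangle g(\varepsilon u)}$ and each of its derivatives
are uniformly bounded on the unit ball. The factor
$e^{\mathrm i\varepsilon\langle b,u\rangle}$ has frequency
$\varepsilon|b|\ge\sigma^\kappa/2$. Integrating by parts $N$ times in the
direction of $b$ bounds the contribution by $O(\sigma^{1-\kappa N})$, for any
fixed $N$.

Take $N>(J+1)/\kappa$. As there are at most $\sigma^J$ indices,
\eqref{eq:local} gives $\int\chi=o(1)$. This contradiction proves the bound on
the diameters.
\end{proof}

For beta mixtures the two exponents agree, and a known degree estimate removes
the $o(1)$.

\begin{prop}\label{prop:beta}
For every $\sigma>0$,
\[
\frac{\sigma^2}{192}\le K_2(\mathcal S_\sigma)\le\binom{\lceil\sigma\rceil+2}2.
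\]
\end{prop}

\begin{proof}
The upper bound is in Theorem~\ref{thm:upper}. For the lower bound we use
\citet[Thm.~2.4]{LP}, which states the following. Let $F$ be a nonzero
homogeneous real multiple of $x_0+x_1+x_2$, with $T$ terms, degree $d$ and no
nonconstant monomial factor. If $F$ is not a sum of two nonzero multiples of
$x_0+x_1+x_2$ with disjoint supports, then $d\le2T-5$.

Take the relation from Lemma~\ref{lem:dict}(b) and homogenize it with $-x_0$.
Pass to a nonzero subsum that is divisible by $x_0+x_1+x_2$ and has as few
terms as possible, and remove its largest monomial factor. We obtain such an
$F$, with $3\le T\le2K_2(\mathcal S_\sigma)$. Its $T$ exponent pairs
$(a_1,a_2)$ lie in $[0,d]^2$ and form a union of two sets, each with mutual
distances at least $\sigma$. One of these sets has two points, so
$d\ge\sigma/\sqrt2$. The square $[0,d]^2$ is thus covered by at most
$(2d/\sigma+1)^2\le12d^2/\sigma^2$ squares of side $\sigma/2$, each containing
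at most two of the pairs. Hence $T\le24d^2/\sigma^2\le96T^2/\sigma^2$, that is,
$T\ge\sigma^2/96$.
\end{proof}

\subsection{The class $\mathcal G_q$}

The upper bound in Theorem~\ref{thm:wide} came from a grid. We show that within
grids its exponent cannot be lowered by more than a factor of two. For $q=1$,
the recursion in the proof is that of \citet[Prop.~2.1]{DL}.

\begin{thm}\label{thm:grid}
For all $J\ge2$ and all integers $q\ge2$,
\[
\frac{q^{J(J-1)/2}}{2\,J!}\le K_J(\mathcal G_q)\le\binom{q^{J-1}+J}J\le q^{J^2}.
\]
\end{thm}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and
$\binom{M+J}J\le(M+1)^J$. Let $T(n,\mu)$ be the least number of terms of a
nonzero real polynomial in $x_1^q,\dots,x_n^q$ that is divisible by
$(x_1+\dots+x_n)^\mu$. Then $T(1,\mu)=1$, and we claim that
\begin{equation}\label{eq:rec}
T(n,\mu)\ge\sum_{i=0}^\mu T(n-1,qi)\qquad(n\ge2).
\end{equation}

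Write such a polynomial as $F=\sum_kx_n^{qk}F_k(x_1,\dots,x_{n-1})$, summing
over the nonzero $F_k$. With $\ell=x_1+\dots+x_{n-1}$, write
$F_k=\ell^{\nu_k}E_k$, where $\ell$ does not divide $E_k$. Choose
$x'\in\mathbb R^{n-1}$ with $\ell(x')=0$ and $E_k(x')\ne0$ for all $k$. Let
$\nu=\min_k(\nu_k+qk)$. The coefficient of $\tau^\nu$ in
$F(x'+\tau e_1,\tau y)$ is
\[
\sum_{k:\,\nu_k+qk=\nu}E_k(x')\,y^{qk}.
\]
This nonzero polynomial is divisible by $(1+y)^\mu$, so it has at least $\mu+1$
terms by Descartes' rule of signs. The corresponding numbers $\nu_k=\nu-qk$ are
distinct, nonnegative and congruent modulo $q$. In increasing order, they are
therefore at least $0,q,\dots,\mu q$. Counting the terms of these $F_k$ proves
\eqref{eq:rec}.

Since $\sum_{i=1}^\mu i^{n-2}\ge\mu^{n-1}/(n-1)$, induction on $n$ gives
\[
T(n,\mu)\ge q^{(n-1)(n-2)/2}\,\frac{\mu^{n-1}}{(n-1)!}\qquad(\mu\ge1).
\]
If distinct $G,G'\in\mathcal G_q$ have the same mixture density, then dividing
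$m_G-m_{G'}$ by $x^{\alpha^0-\mathbf1}$ gives a relation in
$x_1^q,\dots,x_J^q$. Its homogenization with $-x_0$ is a polynomial in
$x_0^q,\dots,x_J^q$ divisible by $x_0+\dots+x_J$. Hence
$2K_J(\mathcal G_q)\ge T(J+1,1)$.
\end{proof}

\section{Implications}\label{sec:impl}

Inverted Dirichlet densities satisfy the same linear identities as Dirichlet
densities \citep[Rem.~14]{NG}, so all of our bounds hold for them unchanged.
For Dirichlet-multinomial mixtures, the upper bounds hold for every total
count, by integration against the multinomial kernel. The lower bounds hold if
the two mixtures are required to agree for all total counts. In that case $m_G$
and $m_{G'}$ have the same moments on a bounded set, and so coincide.

The generalized Dirichlet and Beta-Liouville families behave differently. We
parametrize them as in \citet[Sec.~5]{NG}, and measure separation by the
Euclidean distance between parameter vectors.

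\begin{prop}\label{prop:gd}
For every $J\ge2$ and $\sigma>0$, each of these two families has two distinct
$\sigma$-separated mixing measures with the same mixture density and at most
$\binom{\lceil\sigma\rceil+2}2$ atoms each. For $\sigma\le\sqrt2$, two atoms
suffice.
\end{prop}

\begin{proof}
The generalized Dirichlet density with parameters $(a_j,b_j)_{j<J}$ is
$f_{(a_1,b_1)}(x_1,1-x_1)$ times a factor that does not involve $(a_1,b_1)$.
The Beta-Liouville density with parameters $(a_1,\dots,a_{J-1},a,b)$ is
$f_{(a,b)}(1-x_J,x_J)$ times a factor that does not involve $(a,b)$. Fix the
other parameters, and apply Proposition~\ref{prop:beta}, or \eqref{eq:shift}
with two categories, to the remaining pair.
\end{proof}

Thus the thresholds for these families stay bounded as $J$ grows. In
particular, identifiability with fewer than $J$ atoms does not extend to them
for $J\ge3$, a question raised at the end of \citet{NG}.

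\begin{rem}
Some constants and exponents remain undetermined. We have located
$K_J(\mathcal C_1)^{1/J}$ only between $5/4-o(1)$ and $4$.
Theorem~\ref{thm:poly} concerns fixed $\rho$, and we have no matching bounds
for $K_J(\mathcal C_r)$ when $r\to\infty$ and $r=o(J)$. For fixed $J\ge3$, the
growth exponent of $K_J(\mathcal S_\sigma)$ in $\sigma$ is known only to lie
between $J$ and $J(J-1)$.
\end{rem}

\end{document}
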